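\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\by}{\boldsymbol y}
\newcommand{\bz}{\boldsymbol z}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\bw}{\boldsymbol w}
\newcommand{\bU}{\boldsymbol U}
\newcommand{\bX}{\boldsymbol X}
\newcommand{\bY}{\boldsymbol Y}

\title{Spherical copulas for $p$-convex norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bernard, M\"uller and Oesting showed that an $L_p$-norm spherical copula exists in dimension $n$ exactly when $p\ge n-1$. We extend their theorem from the $L_p$-norm to all $p$-convex norms. For $p\ge n-1$, such a norm has a spherical copula if and only if its unit ball has the same section volumes in all coordinate directions, which holds in particular under permutation invariance. The copula is then unique, its radial part is given by an explicit subordinator, and every other marginal distribution that is possible for the $L_p$-norm is possible as well. The bound $p\ge n-1$ is sharp. In the plane the existence criterion applies to every norm. We also find the exact range of existence for Lorentz norms and for mixed $L_p(L_q)$-norms, and we disprove the conjecture of the same authors on the generalized Gini mean difference for every exponent $\beta\in(0,2)$ other than $1$.
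\end{abstract}

\section{Introduction}

Distributions whose density depends on the argument only through a norm form one of the standard extensions of the multivariate normal model. They were studied by \citet{GS} for the $L_p$-norms, by \citet{SB} for nested $L_p$-norms, and by \citet{FOS} and \citet{KTK} for general contours. Such a distribution is determined by the norm and by the law of a radius. Prescribing the marginals therefore leads to an integral equation for the radius, and the difficulty is to decide whether it has a nonnegative solution.

For the Euclidean norm this question is classical, see \citet{Eaton}. Uniform marginals are possible only up to dimension three \citep{Schwarz,PW}, and \citet{PW} also obtain them for ellipses in the plane. Normal marginals for the maximum norm are treated by \citet{ZBGZ}. The work closest to ours is \citet{BMO}. Its main result, Theorem~10, states that for $n-1\le p<\infty$ there is a unique $L_p$-norm spherical copula in dimension $n$, and that its radius satisfies
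\begin{equation}\label{eq:bmo}
R^p\sim Beta\Big(\frac np,\,1-\frac{n-1}p\Big),
\end{equation}
to be read as $R=1$ if $p=n-1$. For $p<n-1$ there is none. The proof uses that the marginals of the uniform distribution on the $L_p$-sphere are transformed Beta distributions. No such formula is available for a general norm, and we know of no earlier existence theorem in that setting.

We show that the result is a consequence of $p$-convexity alone. Let $N$ be \emph{any} norm on $\R^n$ that is invariant under permutations and sign changes of the coordinates, and let $p\ge n-1$. By our main result, Theorem~\ref{th:main}, the norm
\begin{equation}\label{eq:pconv}
\|\bx\|=N(|x_1|^p,\ldots,|x_n|^p)^{1/p}
\end{equation}
has a unique spherical copula. Its radius is the one in \eqref{eq:bmo} multiplied by an independent factor. The theorem of \citet{BMO} is the case $N=\|\cdot\|_1$, in which the factor equals one. In fact, every marginal distribution that is possible for the $L_p$-norm is possible for the norm \eqref{eq:pconv}. For each $p\in[1,n-1)$ both assertions have counterexamples. The proof combines two known tools, the Brunn--Minkowski inequality in the form of \citet{Firey} and a factorization of the exponential distribution from renewal theory, by means of a fractional integration that preserves concavity.

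\citet{BMO} were led to their copulas by the problem of maximizing the generalized Gini mean difference $\E\|\bX-\bX'\|_2^\beta$ over all bivariate copulas, where $\bX'$ is an independent copy of $\bX$ and $0<\beta<2$. For $\beta=1$ the Euclidean spherical copula is optimal \citep{BM}, and they conjectured that the $L_{3-\beta}$-norm spherical copula is optimal in general. We prove that for $\beta\neq1$ no $L_p$-norm spherical copula is optimal. We do not identify the true maximizer.

Section~\ref{sec:general} contains the definitions and existence criteria for arbitrary norms. Section~\ref{sec:biv} solves the existence problem in the plane and settles the conjecture. The main theorem and its sharpness are proved in Section~\ref{sec:multi}. Section~\ref{sec:mixed} treats mixed norms, which show that an individual norm can have a spherical copula without being $(n-1)$-convex.

\section{Norm spherical distributions and copulas}\label{sec:general}

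Throughout, $n\ge2$ and $\|\cdot\|$ is a norm on $\R^n$ with closed unit ball $K$. Let $\bY$ be uniformly distributed on $K$ and put $\bU=\bY/\|\bY\|$. By polar integration, $\bU$ is independent of $\|\bY\|\sim Beta(n,1)$. A distribution is called \emph{$K$-spherical} if it is the law of $\bX=R\bU$ for a radius $R\ge0$ independent of $\bU$. All its marginals are symmetric. If $R$ has a density $f_R$, then $\bX$ has the density
\begin{equation}\label{eq:polar}
f(\bx)=\frac{f_R(\|\bx\|)}{n\vol(K)\,\|\bx\|^{n-1}}.
\end{equation}
Dilating $K$ does not change this class of distributions, so we always assume $\max_{\bx\in K}x_1=1$. The norm is \emph{absolute} if it is invariant under sign changes of the coordinates, and \emph{symmetric} if it is in addition invariant under permutations. An absolute norm is nondecreasing in each $|x_i|$.

\begin{definition}
A norm \emph{has a spherical copula} if some $K$-spherical vector $\bX$ has $U(-1,1)$ marginals. The law of $((X_1+1)/2,\ldots,(X_n+1)/2)$ is then its \emph{circular} spherical copula. For an absolute norm, the law of $(|X_1|,\ldots,|X_n|)$ is its \emph{positive} spherical copula.
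\end{definition}

For the $L_p$-norms these are the notions of \citet{BMO}.

\subsection{Section volumes and multiplicative factors}

Let $A_i(t)$ be the $(n-1)$-dimensional volume of $\{\bx\in K:x_i=t\}$, so that $A_i/\vol(K)$ is the density of $Y_i$. We call the norm \emph{balanced} if $A_1=\dots=A_n$. This holds whenever the norm is invariant under a transitive group of permutations of the coordinates.

Write $A=A_1$. By Brunn's theorem the even function $A^{1/(n-1)}$ is concave on $[-1,1]$. Hence $A$ is nonincreasing on $[0,1]$ and positive on $[0,1)$. As $K$ is compact, it is also continuous on $[0,1]$. We may therefore define a random variable $T$ with values in $(0,1]$ by
\[
P(T\ge t)=A(t)/A(0),\qquad 0\le t\le1.
\]
For a random variable $W$ in $(0,1]$ and a real $c$ with $\E W^c<\infty$, let $W_{[c]}$ have the tilted law $w^cP(W\in\mathrm dw)/\E W^c$. Thus $\E W_{[c]}^s=\E W^{s+c}/\E W^c$. From $\int_0^1t^sA(t)\dd t=A(0)\E T^{s+1}/(s+1)$ and $\E\|\bY\|^s=n/(n+s)$ we obtain
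\begin{equation}\label{eq:mom}
\E|U_1|^s=\frac{n+s}{n(1+s)}\,\E T_{[1]}^s,\qquad s\ge0.
\end{equation}

In what follows, the factors in a product of random variables are always independent. For $W,W'$ in $(0,1]$ we say that $W$ \emph{divides} $W'$, or the law of $W'$, if $ZW=_dW'$ for some $Z$ in $(0,1]$. We use freely that bounded random variables are determined by their moments. For example, this gives the familiar rule that the product of a $Beta(a,b)$ and a $Beta(a+b,c)$ variable is $Beta(a,b+c)$.

\begin{lemma}\label{lem:tilt}
Let $c>0$. Then $W$ divides $W'$ if and only if $W_{[c]}$ divides $W'_{[c]}$.
\end{lemma}

\begin{proof}
If $ZW=_dW'$, then $Z_{[c]}W_{[c]}=_dW'_{[c]}$ by comparison of moments. If $ZW_{[c]}=_dW'_{[c]}$, then $\E Z^{-c}\le\E(W'_{[c]})^{-c}<\infty$, and in the same way $Z_{[-c]}W=_dW'$.
\end{proof}

The next lemma is known. After taking logarithms, it is the decomposition of an exponential level into the last position of a subordinator below that level and the remaining undershoot; see \citet{HS}, \citet{Winkel} and \citet{AJR}. We include the short proof.

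\begin{lemma}\label{lem:sub}
Let $m>0$, and let $W$ have the law $w^{m-1}h(w)\dd w+d\,\delta_1$ on $(0,1]$, where $d\ge0$ and $h\ge0$ is nondecreasing and right-continuous on $(0,1)$. Then
\[
\Psi(s)=\frac1m\Big(d\,s+\int_{(0,1)}(1-w^s)\,w^m\dd h(w)\Big)
\]
is the Laplace exponent of a subordinator $\xi$. If $\tau$ is an independent standard exponential time and $Z=\exp(-\xi_\tau)$, then $\E Z^s=1/(1+\Psi(s))$ and $ZW\sim Beta(m,1)$.
\end{lemma}

\begin{proof}
Writing $h(w)=h(0+)+\int_{(0,w]}\dd h$ and using Tonelli's theorem, we get
\[
(m+s)\E W^s=(m+s)d+h(0+)+\int_{(0,1)}(1-w^{m+s})\dd h(w),\qquad s\ge0.
\]
Subtracting the case $s=0$ yields $(m+s)\E W^s=m(1+\Psi(s))$. In particular $\Psi$ is finite. It is therefore the Laplace exponent of the subordinator with drift $d/m$ whose L\'evy measure is the image of $m^{-1}w^m\dd h(w)$ under $w\mapsto-\log w$. Now $\E Z^s=\E e^{-\tau\Psi(s)}=1/(1+\Psi(s))$, and so $\E(ZW)^s=m/(m+s)$.
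\end{proof}

\subsection{Existence and uniqueness for arbitrary norms}

As in \citet{PW} and \citet{BMO}, we start from the identity $X_i=RU_i$. It leaves only one candidate for the moments of the radius, namely
\begin{equation}\label{eq:M}
M(s):=\frac1{(1+s)\E|U_1|^s}=\frac{n}{(n+s)\E T_{[1]}^s}.
\end{equation}

\begin{theorem}\label{th:crit}
For any norm on $\R^n$ the following are equivalent.
\begin{itemize}
\item[(i)] The norm has a spherical copula.
\item[(ii)] The norm is balanced and $T$ divides $Beta(n-1,1)$.
\item[(iii)] The norm is balanced and $\sum_{j=0}^l(-1)^j\binom ljM(k+j)\ge0$ for all integers $k,l\ge0$.
\end{itemize}
In this case the copula is unique, its radius lies in $(0,1]$ and is characterized by $RT_{[1]}\sim Beta(n,1)$, and
\begin{equation}\label{eq:nec}
A(t)\ge A(0)(1-t^{n-1}),\qquad0\le t\le1.
\end{equation}
\end{theorem}

\begin{proof}
Assume (i). The essential supremum of $|U_1|$ is one, so $0<R\le1$. The moments $\E|U_i|^k=1/((1+k)\E R^k)$ do not depend on $i$, and hence neither does the law of $Y_i$. Since each $A_i$ is continuous on its support, the norm is balanced.

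For a balanced norm, $R\bU$ has $U(-1,1)$ marginals if and only if $\E R^k=M(k)$ for all integers $k\ge0$. This gives uniqueness and, by Hausdorff's moment theorem, the equivalence of (i) and (iii). By \eqref{eq:M} the same equations say that $RT_{[1]}\sim Beta(n,1)$. Tilting $Beta(n-1,1)$ with $c=1$ gives $Beta(n,1)$, so Lemma~\ref{lem:tilt} shows that (i) and (ii) are equivalent. Finally, (ii) implies $P(T\ge t)\ge P(ZT\ge t)=1-t^{n-1}$.
\end{proof}

The infinitely many inequalities in (iii) are hard to verify directly. The following geometric condition implies all of them.

\begin{theorem}\label{th:conc}
Suppose that the norm is balanced and that $u\mapsto A(u^{1/(n-1)})$ is concave on $[0,1]$. Then it has a spherical copula. The function $h(t)=-A'(t)/t^{n-2}$, formed with the right derivative, is nondecreasing on $(0,1)$, and $R=_d\exp(-\xi_\tau)$, where $\xi$ is the subordinator with Laplace exponent
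\begin{equation}\label{eq:Psi}
\Psi(s)=\frac2{n\vol(K)}\Big(A(1)\,s+\int_{(0,1)}(1-t^s)\,t^n\dd h(t)\Big)
\end{equation}
and $\tau$ is an independent standard exponential time. In particular, $\E R^s=1/(1+\Psi(s))$.
\end{theorem}

\begin{proof}
We have $A(t)=a(t^{n-1})$ with $a$ continuous, concave and nonincreasing on $[0,1]$. Thus $A$ is absolutely continuous there, and $h(t)=-(n-1)a'(t^{n-1})$ is nonnegative, nondecreasing and right-continuous. Since $A(0)\E T=\vol(K)/2$, the law of $T_{[1]}$ is
\[
\frac2{\vol(K)}\big(t^{n-1}h(t)\dd t+A(1)\,\delta_1\big).
\]
Lemma~\ref{lem:sub} with $m=n$ gives $\exp(-\xi_\tau)\,T_{[1]}\sim Beta(n,1)$, and Theorem~\ref{th:crit} applies.
\end{proof}

\section{Bivariate spherical copulas}\label{sec:biv}

In the plane the concavity required in Theorem~\ref{th:conc} is automatic, and the existence problem has a complete answer.

\begin{theorem}\label{th:plane}
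A norm on $\R^2$ has a spherical copula if and only if it is balanced. The radius is then given by Theorem~\ref{th:conc}. In particular, every norm with $\|(x,y)\|=\|(y,x)\|$ has a spherical copula, and for absolute norms this symmetry is also necessary.
\end{theorem}

\begin{proof}
The chord length $A$ is concave on $[-1,1]$, so the first two assertions follow from Theorems~\ref{th:crit} and~\ref{th:conc}. Exchanging the coordinates exchanges $A_1$ and $A_2$, so the stated symmetry is sufficient. If an absolute norm is balanced, then $K$ equals both $\{|x|\le1,\ |y|\le A(x)/2\}$ and $\{|y|\le1,\ |x|\le A(y)/2\}$, so it is symmetric.
\end{proof}

\subsection{Two examples}

If $K$ is a polygon, then $h$ is a step function and $\xi$ is a compound Poisson process with drift. The copula can then be simulated exactly.

For the hexagonal norm $\|(x,y)\|=\max\{|x|,|y|,|x-y|\}$ we have $A(t)=2-t$ on $[0,1]$ and $\vol(K)=3$. Hence $\Psi(s)=s/3$ and $R\sim Beta(3,1)$. By \eqref{eq:polar}, the density with uniform marginals is $\frac12\|\bx\|$ on $K$.

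For $\|(x,y)\|=\max\{|x|,|y|\}+w\min\{|x|,|y|\}$ with $0<w<1$ we have $A(t)=2\min\{1-wt,(1-t)/w\}$ and $\vol(K)=4/(1+w)$. This gives $\Psi(s)=\frac{1-w}{2w}(1-(1+w)^{-s})$ and
\[
P\big(R=(1+w)^{-j}\big)=\frac{2w}{1+w}\Big(\frac{1-w}{1+w}\Big)^j,\qquad j=0,1,2,\ldots
\]
This copula is singular, and its mass lies on a sequence of concentric octagons.

\subsection{The conjecture on the generalized Gini mean difference}

For $0<\beta<2$ and a bivariate copula $C$, let $S_\beta(C,C)=\E\|\bX-\bX'\|_2^\beta$, where $\bX,\bX'$ are independent with law $C$. Conjecture~9 of \citet{BMO} asserts that the circular $L_{3-\beta}$-norm spherical copula maximizes this quantity. The conjecture fails for every $\beta\ne1$, and no other choice of $p$ repairs it.

\begin{theorem}\label{th:conj}
Let $0<\beta<2$ and $1\le p\le\infty$. The circular bivariate $L_p$-norm spherical copula maximizes $S_\beta(C,C)$ over all bivariate copulas if and only if $\beta=1$ and $p=2$.
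\end{theorem}

\begin{proof}
The energy distance $2S_\beta(C,C')-S_\beta(C,C)-S_\beta(C',C')$ is positive for $C\ne C'$, where $S_\beta(C,C')$ is defined with $\bX\sim C$ and $\bX'\sim C'$ \citep[see][Sections~2 and~3]{BM}. So the functional is strictly concave and has at most one maximizer. For $\beta=1$ the Euclidean spherical copula is a maximizer by Theorem~11 of \citet{BM}. It remains to exclude $\beta\neq1$.

We work on $[-1,1]^2$. Let $\mu$ be the law of the $L_p$-norm spherical vector $\bX=R\bU$ with $U(-1,1)$ marginals, and suppose that it is a maximizer. Put $\kappa_z(\bx)=\|\bx\|_2^z$, $\kappa=\kappa_\beta$ and $V=\kappa*\mu$. Differentiating the functional along $(1-\varepsilon)\mu+\varepsilon\nu$ gives
\begin{equation}\label{eq:foc}
\int V\dd\nu\le\int V\dd\mu\qquad\text{for all $\nu$ with $U(-1,1)$ marginals.}
\end{equation}
For $1<p<\infty$, by \eqref{eq:bmo} and \eqref{eq:polar}, $\mu$ has a density $f$ proportional to $(1-|x_1|^p-|x_2|^p)^{-1/p}$ on the interior $K^\circ$ of $K$. For $p=\infty$ its density is $f=1/4$ there. In both cases $f$ is bounded away from zero on $K^\circ$. If $\varphi\in C_c^\infty(K^\circ)$, the densities $f\pm\varepsilon\partial_1\partial_2\varphi$ are therefore admissible in \eqref{eq:foc} for small $\varepsilon$. So for $p>1$,
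\begin{equation}\label{eq:mixed}
\partial_1\partial_2V=0\quad\text{in }K^\circ
\end{equation}
in the sense of distributions. We distinguish four cases and write $\bv=(1,1)/\sqrt2$, $\bw=(1,-1)/\sqrt2$ and $\bx^*=2^{-1/p}(1,1)$.

\medskip
\emph{Case 1: $1<p<\infty$ and $p$ is not an even integer.} This case contains the conjecture. Let $\chi\in C_c^\infty(\R^2)$ equal one near $2K$. By \eqref{eq:mixed}, $(\chi\kappa)*\partial_1\partial_2f=0$ in $K^\circ$. Away from the origin, the Fourier transform of $\kappa$ is a nonzero multiple of $\|\cdot\|_2^{-2-\beta}$. That of $(1-\chi)\kappa$ decreases rapidly at infinity together with all its derivatives, because any polynomial multiple of $(1-\chi)\kappa$ has integrable derivatives of all high orders. Convolution with $\chi\kappa$ is therefore a properly supported elliptic pseudodifferential operator. Such operators preserve singular supports \citep[Section~18.1]{Hormander}, so $\partial_1\partial_2f$ is smooth in $K^\circ$. But there it is a positive multiple of
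\[
\operatorname{sgn}(x_1x_2)\,|x_1x_2|^{p-1}\,(1-|x_1|^p-|x_2|^p)^{-2-1/p}.
\]
For fixed $x_2\in(0,1)$ this is odd in $x_1$ and of exact order $x_1^{p-1}$ as $x_1\downarrow0$. Smoothness forces $p-1$ to be an odd integer, a contradiction.

\medskip
\emph{Case 2: $p$ is an even integer.} Now $f$ is smooth in $K^\circ$. Let $D=\partial_1^j\partial_2^l$ with $j,l\ge1$. For complex $z$ with $\operatorname{Re}z>j+l$, homogeneity gives
\begin{equation}\label{eq:cont}
D(\kappa_z*f)(\boldsymbol0)=M(z-j-l)\;\E(D\kappa_z)(-\bU),
\end{equation}
where, by \eqref{eq:bmo}, $M(s)=\E R^s$ is a positive multiple of $\Gamma(\frac{2+s}p)/\Gamma(1+\frac{1+s}p)$. Split $f=f_1+f_2$ with $f_1\in C_c^\infty(K^\circ)$ and $f_2=0$ near the origin. The left side of \eqref{eq:cont} equals $(\kappa_z*Df_1)(\boldsymbol0)+\int(D\kappa_z)(-\by)f_2(\by)\dd\by$, which is holomorphic for $\operatorname{Re}z>0$. The last factor in \eqref{eq:cont} is entire, and $M$ is meromorphic with zeros and poles only at integers. As $\beta$ is not an integer, \eqref{eq:cont} extends to $z=\beta$, with $M(\beta-j-l)$ finite and nonzero. The left side vanishes there by \eqref{eq:mixed}. Thus the function $V_0(\bx)=\E\kappa(\bx-\bU)$ satisfies $DV_0(\boldsymbol0)=0$ for all such $D$. It is real analytic in $K^\circ$, so $\partial_1\partial_2V_0=0$ throughout $K^\circ$.

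We now approach the boundary. Near $\bx^*$ it is a curve $t\mapsto\bx^*+t\bw+O(t^2)\bv$, on which the law of $\bU$ has a positive continuous density $\varrho(t)$. The function $G=\partial_1^2\partial_2^2\kappa$ is even and homogeneous of degree $\beta-4$. Replacing $t$ by $\varepsilon t$, we obtain
\[
0=\varepsilon^{3-\beta}\,\E\,G(\bx^*-\varepsilon\bv-\bU)\longrightarrow\varrho(0)\int_\R G(\bv+t\bw)\dd t\qquad(\varepsilon\downarrow0).
\]
Here the rescaled integrand is dominated by a multiple of $(1+|t|)^{\beta-4}$, and the rest of the boundary contributes $O(\varepsilon^{3-\beta})$. In the coordinates $s\bv+t\bw$ we have $4\partial_1^2\partial_2^2=\Delta^2-4\partial_s^2\partial_t^2$. The term $\partial_s^2\partial_t^2\kappa$ integrates to zero in $t$, whereas $\Delta^2\kappa=\beta^2(2-\beta)^2\kappa_{\beta-4}>0$. The limit is therefore positive, a contradiction.

\medskip
\emph{Case 3: $p=\infty$.} Here $\partial_1\partial_2V(\bx)=\frac14\sum_{\boldsymbol\sigma\in\{-1,1\}^2}\sigma_1\sigma_2\,\kappa(\bx-\boldsymbol\sigma)$. This function is continuous and equals $2^{\beta-2}(2^{\beta/2}-2)\neq0$ at $(1,1)$, contrary to \eqref{eq:mixed}.

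\medskip
\emph{Case 4: $p=1$.} Now $\mu$ is normalized arc length on $\partial K$. By \eqref{eq:foc} it is an optimal transport plan for the continuous cost $-V$, so its support is cyclically monotone \citep[Theorem~5.10]{Villani}. Exchanging the second coordinates of the support points $\bx^*\pm\varepsilon\bw$ gives $\bx^*\pm\varepsilon\bv$. Hence $\E g_\varepsilon(\bx^*-\bX)\le0$ for small $\varepsilon$, where
\[
g_\varepsilon(\by)=\varepsilon^{-2}\big(\kappa(\by+\varepsilon\bv)+\kappa(\by-\varepsilon\bv)-\kappa(\by+\varepsilon\bw)-\kappa(\by-\varepsilon\bw)\big).
\]
Locally uniformly away from the origin, $g_\varepsilon(s\bv+t\bw)$ tends to $\beta(2-\beta)g(s,t)$ with $g(s,t)=(t^2-s^2)(s^2+t^2)^{\beta/2-2}$. On the line $s=0$ we have $g_\varepsilon\ge0$ by concavity of $u\mapsto u^{\beta/2}$. Fatou's lemma and scaling show that the integral of $g$ over the boundary of $[0,2]\times[-1,1]$ is at most zero. However, the side $s=0$ contributes at least $2$, the side $s=2$ contributes more than $-2$, and each remaining side contributes
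\[
\int_0^2\frac{1-s^2}{1+s^2}\,(1+s^2)^{\beta/2-1}\dd s\ge2^{\beta/2-1}\int_0^2\frac{1-s^2}{1+s^2}\dd s=2^{\beta/2}(\arctan2-1)>0.
\]
This contradiction completes the proof.
\end{proof}

\section{Multivariate spherical copulas}\label{sec:multi}

For $n\ge3$, convexity of $K$ no longer suffices, as the $L_1$-norm shows. We use the following stronger notion from the theory of Banach lattices \citep[Section~1.d]{LT}, always with constant one. For $1\le p<\infty$, a norm is \emph{$p$-convex} if it is absolute and
\[
\big\|(|\bx|^p+|\by|^p)^{1/p}\big\|^p\le\|\bx\|^p+\|\by\|^p\qquad\text{for all }\bx,\by,
\]
where absolute values and powers act coordinatewise. Equivalently, it has the form \eqref{eq:pconv} for an absolute norm $N$. Examples are the $L_q$-norms with $q\ge p$, and the Orlicz norms with unit ball $\{\sum_i\omega(|x_i|^p)\le1\}$ for a convex increasing $\omega$ with $\omega(0)=0$ and $\omega(1)=1$. We abbreviate
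\[
\alpha=(n-1)/p.
\]

\begin{theorem}\label{th:main}
Let $n\ge2$ and $n-1\le p<\infty$. A $p$-convex norm on $\R^n$ has a spherical copula if and only if it is balanced. In particular, every symmetric $p$-convex norm has one. For a balanced $p$-convex norm the following hold.
\begin{itemize}
\item[a)] There is a radius $Q$ in $(0,1]$ such that $Q\bU$ has the same univariate marginals as the uniform distribution on the $L_p$-sphere, that is, $|QU_i|^p\sim Beta(1/p,\alpha)$.
\item[b)] The spherical copula is unique. Its radius satisfies
\[
R=_dQ\,B^{1/p}=_d\exp(-\xi_\tau),
\]
where $B\sim Beta(n/p,1-\alpha)$ if $p>n-1$, $B=1$ if $p=n-1$, and $\xi_\tau$ is as in Theorem~\ref{th:conc}.
\item[c)] Every univariate marginal of an $L_p$-norm spherical distribution on $\R^n$ is the common marginal of exactly one $K$-spherical distribution.
\end{itemize}
\end{theorem}

We need two lemmas. The first is a version for sections of the inequality of \citet{Firey}, and it is proved by the usual normalization argument for that inequality; see also \citet{LYZ}.

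\begin{lemma}\label{lem:firey}
For a $p$-convex norm, $\phi(u)=\big(A(u^{1/p})/A(0)\big)^{1/\alpha}$ is concave on $[0,1]$.
\end{lemma}

\begin{proof}
Write $K_t=\{\bz\in\R^{n-1}:(t,\bz)\in K\}$. Fix $t_0,t_1\in[0,1)$ and $\lambda\in(0,1)$, let $r_j=A(t_j)^{1/(n-1)}>0$, and define $t,r\ge0$ and $\theta$ by
\[
t^p=(1-\lambda)t_0^p+\lambda t_1^p,\qquad r^p=(1-\lambda)r_0^p+\lambda r_1^p,\qquad\theta=\lambda r_1^p/r^p.
\]
For $\bz_j\in K_{t_j}$ put $\bz=r\big((1-\theta)\bz_0/r_0+\theta\bz_1/r_1\big)$. Convexity of $|\cdot|^p$ gives, in every coordinate,
\[
|\bz|^p\le r^p\big((1-\theta)|\bz_0|^p/r_0^p+\theta|\bz_1|^p/r_1^p\big)=(1-\lambda)|\bz_0|^p+\lambda|\bz_1|^p.
\]
The norm $N$ in \eqref{eq:pconv} is monotone and convex, so $(t,\bz)\in K$. Thus
\[
K_t\supseteq r\big((1-\theta)\,r_0^{-1}K_{t_0}+\theta\,r_1^{-1}K_{t_1}\big).
\]
Both sets $r_j^{-1}K_{t_j}$ have volume one. The Brunn--Minkowski inequality therefore gives $A(t)\ge r^{n-1}$, which is the inequality $\phi(t^p)\ge(1-\lambda)\phi(t_0^p)+\lambda\phi(t_1^p)$. Continuity extends it to the endpoint $1$.
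\end{proof}

This lemma and Theorem~\ref{th:conc} already give the existence of the copula. The comparison with the $L_p$-norm requires a fractional version of Lemma~\ref{lem:sub}.

\begin{lemma}\label{lem:frac}
Let $0<\alpha\le1$, and let $W$ in $(0,1]$ satisfy $P(W\ge u)=\phi(u)^\alpha$ for a continuous concave function $\phi\ge0$ on $[0,1]$. Then $W$ divides $Beta(1,\alpha)$.
\end{lemma}

\begin{proof}
For $\alpha=1$ this is Lemma~\ref{lem:sub} with $m=1$, $h=-\phi'$ and $d=\phi(1)$. Let $\alpha<1$, put $c=1-\alpha$, and take $B_0\sim Beta(1,c)$. Then
\[
P(B_0W_{[c]}\ge u)=\E(1-u/W_{[c]})_+^c=\E(W-u)_+^c\big/\E W^c.
\]
The substitution $v=r+(1-r)u$ gives
\[
\E(W-u)_+^c=c\int_u^1(v-u)^{-\alpha}\phi(v)^\alpha\dd v=c\int_0^1r^{-\alpha}\,(1-u)^{1-\alpha}\,\phi\big(r+(1-r)u\big)^\alpha\dd r.
\]
For fixed $r$, the last integrand is a multiple of a weighted geometric mean of two nonnegative concave functions of $u$, and hence is concave. So $u\mapsto P(B_0W_{[c]}\ge u)$ is concave and continuous on $[0,1]$. By the case $\alpha=1$ there is a $Z$ in $(0,1]$ with $ZB_0W_{[c]}\sim U(0,1)$.

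The product of $B_0$ and a $Beta(1+c,\alpha)$ variable is also $U(0,1)$. Cancelling the moments of $B_0$, we find $ZW_{[c]}\sim Beta(1+c,\alpha)$. This law is the tilt of $Beta(1,\alpha)$ with exponent $c$, and Lemma~\ref{lem:tilt} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Theorem~\ref{th:crit} shows that being balanced is necessary and that the copula is unique. Assume from now on that the norm is balanced.

a) Let $T^*$ and $\bU^*$ be the analogues of $T$ and $\bU$ for the $L_p$-norm. Since $P(T^*\ge t)=(1-t^p)^\alpha$, we have $(T^*)^p\sim Beta(1,\alpha)$. On the other hand, $P(T^p\ge u)=\phi(u)^\alpha$ with $\phi$ as in Lemma~\ref{lem:firey}, and $\alpha\le1$. By Lemma~\ref{lem:frac}, $T^p$ divides $(T^*)^p$, so $T$ divides $T^*$. Lemma~\ref{lem:tilt} provides a $Q$ in $(0,1]$ with $QT_{[1]}=_dT^*_{[1]}$. Applying \eqref{eq:mom} to both norms gives $Q|U_i|=_d|U_i^*|$ for all $i$. Finally, $|U_i^*|^p\sim Beta(1/p,\alpha)$ by Theorem~2.1 of \citet{SG}.

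b) The product rule for Beta variables gives $B\,|QU_i|^p\sim Beta(1/p,1)$, that is, $QB^{1/p}|U_i|\sim U(0,1)$. Hence the copula exists and has radius $QB^{1/p}$. Moreover $A(u^{1/(n-1)})=A(0)\,\phi(u^{1/\alpha})^\alpha$. This function is concave, because $\phi$ is concave and nonincreasing and $\alpha\le1$. Theorem~\ref{th:conc} now gives the second representation.

c) For any radius $R'$, the $K$-spherical vector $R'Q\bU$ has the same marginals as $R'\bU^*$. For uniqueness, note that $R|U_1|\sim U(0,1)$ implies $\E R^{\mathrm i\theta}\,\E|U_1|^{\mathrm i\theta}=1/(1+\mathrm i\theta)$ for real $\theta$. So $\E|U_1|^{\mathrm i\theta}$ never vanishes. For any radius $R''$, the law of $R''|U_1|$ therefore determines both $P(R''=0)$ and the Fourier transform of the law of $\log R''$ on $\{R''>0\}$.
\end{proof}

For the $L_p$-norm we have $Q=1$, and b) reduces to \eqref{eq:bmo}. The density formula of \citet[Corollary~11]{BMO} extends in the same way.

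\begin{corollary}
For a balanced $p$-convex norm with $p>n-1$, the positive spherical copula is absolutely continuous with density
\[
c^+(\bx)=\frac{2^n\,\Gamma(1/p)}{n\vol(K)\,\Gamma(n/p)\,\Gamma(1-\alpha)}\;\E\left[\frac{\mathbf 1_{[Q>\|\bx\|]}}{Q\,(Q^p-\|\bx\|^p)^{\alpha}}\right],\qquad\bx\in(0,1)^n.
\]
\end{corollary}

\begin{proof}
The density of $B^{1/p}$ is $\frac{\Gamma(1/p)}{\Gamma(n/p)\Gamma(1-\alpha)}\,r^{n-1}(1-r^p)^{-\alpha}$ on $(0,1)$. Condition on $Q$ in $R=_dQB^{1/p}$, and use \eqref{eq:polar} and $p\alpha=n-1$.
\end{proof}

The octagons of Section~\ref{sec:biv} show that absolute continuity can fail for $p=n-1$. We next show that the assumption $p\ge n-1$ cannot be weakened, either for the copula or for the comparison of marginals.

\begin{theorem}\label{th:sharp}
Let $1\le p<\infty$.
\begin{itemize}
\item[a)] Let $1=w_1\ge w_2\ge\dots\ge w_n\ge0$ with $w_2>0$. The Lorentz norm
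\[
\|\bx\|=\max_\pi\Big(\sum_{i=1}^nw_i|x_{\pi(i)}|^p\Big)^{1/p},
\]
where $\pi$ runs over all permutations, has a spherical copula if and only if $p\ge n-1$.
\item[b)] If $p<n-1$, there is a symmetric $p$-convex norm on $\R^n$ for which no $K$-spherical distribution has the marginals of the uniform distribution on the $L_p$-sphere.
\end{itemize}
\end{theorem}

\begin{proof}
a) The norm is symmetric and $p$-convex, so $p\ge n-1$ is sufficient. We have $\|\bx\|^p\ge|x_1|^p+w_2|x_j|^p$ for all $j\ge2$, and hence $A(t)\le2^{n-1}((1-t^p)/w_2)^\alpha$. If $\alpha>1$, this contradicts \eqref{eq:nec} as $t\uparrow1$.

b) Here $\alpha>1$. Take the Orlicz norm with $\omega(u)=\max\{4u,8u-3\}/5$. The function $\omega$ is linear until it reaches the value $3/5$, and $1-\omega(u)\le3/5$ for $u\ge1/2$. So for $1/2\le u\le1$ the section of $K$ at $x_1=u^{1/p}$ is $\{\sum_{j\ge2}|x_j|^p\le\frac54(1-\omega(u))\}$. Thus, with a constant $C>0$,
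\[
a(u):=P(T^p\ge u)=C\min\{5/4-u,\ 2-2u\}^\alpha,\qquad 1/2\le u\le1,
\]
and $a(u)=0$ for $u\ge1$. On $[1/2,\infty)$ this function is Lipschitz. Its derivative jumps down at $3/4$, and it is differentiable on $(3/4,\infty)$ because $\alpha>1$.

Suppose that $Q|U_1|=_d|U_1^*|$ for some radius $Q$. Then $0<Q\le1$, and by \eqref{eq:mom} and Lemma~\ref{lem:tilt} the variable $T^p$ divides $Beta(1,\alpha)$. So there is a $Z$ in $(0,1]$ with
\begin{equation}\label{eq:kink}
(1-u)^\alpha=\E\,a(u/Z),\qquad0\le u\le1.
\end{equation}
Divide by $(1-u)^\alpha$ and let $u\uparrow1$. Since $a(u/Z)\le a(u)$, dominated convergence gives $1=2^\alpha C\,P(Z=1)$, so $P(Z=1)>0$. On $[1/2,1]$ the functions $u\mapsto a(u/z)$ vanish for $z\le1/2$, and hence are Lipschitz uniformly in $z\in(0,1]$. We may therefore take one-sided derivatives at $u=3/4$ under the expectation in \eqref{eq:kink}. They agree on $\{Z<1\}$ and differ by a nonzero constant on $\{Z=1\}$. The right side of \eqref{eq:kink} is then not differentiable at $3/4$, a contradiction.
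\end{proof}

\section{Spherical copulas for mixed norms}\label{sec:mixed}

For $n\ge3$, a norm that is not $(n-1)$-convex may still have a spherical copula. We have no geometric description of all such norms, but Theorem~\ref{th:crit} can be evaluated completely for the following two-level case of the nested norms of \citet{SB}. Let $n=ab$ with integers $a,b\ge2$, split $\bx\in\R^n$ into blocks $\bx^{(1)},\ldots,\bx^{(a)}\in\R^b$, and put
\begin{equation}\label{eq:mixnorm}
\|\bx\|=\Big(\sum_{j=1}^a\|\bx^{(j)}\|_q^p\Big)^{1/p},\qquad1\le p,q<\infty.
\end{equation}

\begin{theorem}\label{th:mixed}
The norm \eqref{eq:mixnorm} has a spherical copula if and only if
\begin{equation}\label{eq:range}
q\ge n-1\qquad\text{and}\qquad\frac{n-b}p+\frac{b-1}q\le1.
\end{equation}
\end{theorem}

\begin{proof}
The norm is invariant under a transitive group of permutations, so it is balanced. The first block of $\bY$ has a density proportional to $(1-\|\by\|_q^p)_+^{(n-b)/p}$. It is thus $L_q$-norm spherical in $\R^b$, and the $p$-th power of its radius is $Beta(b/p,1+(n-b)/p)$. The $q$-th power of the modulus of its first angular coordinate is $Beta(1/q,(b-1)/q)$. Inserting these moments and $\E|U_1|^s=\frac{n+s}n\E|Y_1|^s$ into \eqref{eq:M}, we get
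\[
M(s)=C\,\frac{\Gamma\big(\frac{n+s}p\big)\,\Gamma\big(\frac{b+s}q\big)}{\Gamma\big(\frac{b+s}p\big)\,\Gamma\big(\frac{q+1+s}q\big)},
\]
where $C>0$ is determined by $M(0)=1$. Put $\gamma=(q+1-b)/q<1$ and $\delta=(n-b)/p>0$. The second condition in \eqref{eq:range} reads $\delta\le\gamma$.

Suppose that the copula exists. Then $M(s)=\E R^s\le1$ for $s\ge0$, while $M(s)$ has exact order $s^{\delta-\gamma}$ as $s\to\infty$. Hence $\delta\le\gamma$, and in particular $0<\gamma<1$. From $RT_{[1]}\sim Beta(n,1)$ we get $1\le\E R^s\le n/(n+s)$ for $-n<s\le0$. So $\E R^s$ is holomorphic for $\operatorname{Re}s>-n$ and equals $M(s)$ there. If $q<n-1$, the point $s_0=-q-1$ lies in $(-n,0)$. Both Gamma factors in the numerator are finite at $s_0$, since $(n+s_0)/p>0$ and $(b+s_0)/q=-\gamma\in(-1,0)$. The denominator has a pole there. Thus $M(s_0)=0$, which contradicts $\E R^{s_0}\ge1$.

Conversely, assume \eqref{eq:range}. We use the standard test for ratios of Gamma functions, as in \citet{KP}. The Digamma function satisfies $\psi(x)-\psi(y)=\int_0^\infty(e^{-yt}-e^{-xt})/(1-e^{-t})\dd t$ for $x,y>0$. Writing $H(c,y)=(1-e^{-y})/(1-e^{-y/c})$, we obtain
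\[
-\frac{M'(s)}{M(s)}=\int_0^\infty e^{-(s+b)t}\,\Big(H\big(\gamma,(q+1-b)t\big)-H\big(\delta,(n-b)t\big)\Big)\dd t.
\]
The function $H$ increases in $c>0$. For $c\le1$ it is also nondecreasing in $y>0$, because $y/(e^y-1)$ is decreasing and
\[
y\,\frac{\partial}{\partial y}\log H(c,y)=\frac y{e^y-1}-\frac{y/c}{e^{y/c}-1}.
\]
By \eqref{eq:range} we have $\delta\le\gamma<1$ and $n-b\le q+1-b$, so the integrand is nonnegative. Therefore $-\log M$ vanishes at zero and has a completely monotone derivative. It is thus the Laplace exponent of a subordinator $\eta$, and $R=\exp(-\eta_1)$ has the required moments $M(s)$.
\end{proof}

For $p=q$ both conditions in \eqref{eq:range} reduce to $p\ge n-1$. For $q>n-1$ they allow outer exponents below $n-1$. For example, the norm with $a=b=2$, $p=5/2$ and $q=5$ has a spherical copula in dimension four, although it is not $3$-convex, since $\|(1,0,1,0)\|^3=2^{6/5}>2$.

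\end{document}
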